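\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Welfare Guarantees with Data-Driven Bidders:\\ A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sale of one object to $n$ bidders with correlated private values in the model of Jehiel and Mierendorff. Each bidder is rational with probability $\lambda\in(0,1)$. Otherwise she is a novice who forms beliefs from past bids and ex post values. We determine, up to absolute constants, the share of first-best welfare that the best mechanism secures in the worst environment. It is
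\[
\frac1n+\min\Big\{\lambda,\Big(\frac{\lambda}{(1-\lambda)n}\Big)^{1/3}\Big\},
\]
and so has order $n^{-1/3}$ for any fixed $\lambda$. The upper bound holds even if the designer knows the prior, uses arbitrary messages and transfers, and selects the equilibrium. The lower bound is reached in every equilibrium, up to an arbitrarily small rounding error, by a mechanism that does not depend on the prior and may pay subsidies. As $\lambda\to0$, the guarantee tends to exactly $1/n$, which is what a lottery achieves.

\smallskip
\noindent\textbf{Keywords}: Belief Formation, Auctions, Efficiency, Welfare Guarantees\\
\textbf{JEL Classification Numbers}: D44, D82, D90
\end{abstract}

\section{Introduction}

When values are private and bidders are rational, efficient allocation is a solved problem. The second-price auction achieves it, however the bidders' information is distributed and however many bidders there are.

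Jehiel and Mierendorff (2021, 2024), henceforth JM, show that this conclusion depends on how bidders come by their beliefs. A newcomer to a market can look up past bids and what the object turned out to be worth to each bidder. She cannot look up what those bidders knew. If signals are correlated, the record shows a statistical link between a bidder's ex post value and her rivals' bids. A novice who takes this link at face value acts as if values were interdependent. JM prove that, with two bidders and at least three ex post values, for generic priors no smooth auction with one-dimensional bids and monotone payments is exactly efficient when novices and rational bidders coexist.

This leaves two questions. How much surplus is at stake? The failure of exact efficiency is compatible with a negligible loss. And is the loss caused by the bidders or by the restriction to auctions? JM raise the possibility that mechanisms which elicit beliefs restore efficiency, at least approximately, and leave it open (2021, Section 5.3).

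We answer both questions for the worst case over the environments of their model, with any number $n$ of bidders and any probability $\lambda\in(0,1)$ that a bidder is rational. In each environment we take the best equilibrium of the best mechanism and divide its welfare by first-best welfare. We call the infimum of this ratio over environments $R(n,\lambda)$. Our main result is that, within absolute constant factors,
\[
R(n,\lambda)\asymp\frac1n+\min\Big\{\lambda,\Big(\frac{\lambda}{(1-\lambda)n}\Big)^{1/3}\Big\}.
\]
Any fixed proportion of novices, however small, can therefore destroy almost all of the surplus in a large auction, whatever the designer does. This includes the surplus of the rational majority.

In Section \ref{sec:shocks} we establish the negative half of this result. We use environments in which signals are independent conditional on a common shock. In them, a weak novice can hold exactly the same belief about her rivals as a strong bidder. No bet on the rivals' messages can then separate the two. The novice also thinks that the object is valuable to her precisely in the state in which the strong bidder should get it. A binary shock and four ex post values suffice for the cube-root bound. A richer shock gives $R(n,\lambda)\le\lambda+(1-\lambda^n)/n$. In JM's case of two bidders, the unavoidable loss can thus be arbitrarily close to a share $(1-\lambda)^2/2$ of the surplus.

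In Section \ref{sec:main} we construct a mechanism that matches the bound. It combines all-pay auctions with a pay-your-bid auction in which a bid has to be backed by two bets. It depends only on $n$, $\lambda$ and the fineness of a bid grid, and its guarantee holds in every equilibrium. The analysis rests on a property of data-driven beliefs. A single novice can be badly wrong. But if many novices are often wrong in the same way, their experience enters the data and corrects them. We turn this into an inequality that limits how many weak novices can pass for strong bidders.

In Section \ref{sec:disc} we discuss novices who use coarser data, perturbations of the prior, and subsidies. Our results concern the worst case. They do not say what unlimited transfers can achieve for a generic prior.

\subsection*{Related literature}

The model and the equilibrium concept are due to JM, who build on Jehiel (2005). Theirs is the closest result to ours. It is generic in the prior, but it covers a restricted class of mechanisms and does not quantify the loss. To our knowledge, neither a bound that applies to all mechanisms nor a nontrivial welfare guarantee was known for this model.

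Cr\'emer and McLean (1988) and Miller, Pratt, Zeckhauser and Johnson (2007) show how bets on rivals' reports relax incentive constraints under correlation. Neeman (2004) and Bergemann and Morris (2005) point out that such bets cannot separate types who share a belief. We apply this observation together with the cyclical monotonicity condition of Rochet (1987). The resulting obstruction is related to that of Jehiel and Moldovanu (2001) for interdependent values and independent multidimensional signals. Here true values are private, and the beliefs that cause the obstruction must be generated by the data.

Lotteries are known to be optimal, or nearly so, in other worst-case problems: for dominant-strategy mechanisms with Knightian bidders (Chiesa, Micali and Zhu, 2011), and for ex post incentive compatible mechanisms without single crossing (Eden, Feldman, Fiat and Goldner, 2018). Our bounds hold under interim incentive constraints. Chen, Eden and Wang (2021) design auctions for bidders who are cursed in the sense of Eyster and Rabin (2005) and have interdependent values. Eliaz, Spiegler and Weiss (2021) bound the worst errors of misspecified models fitted to correct data, without a design problem.

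Finally, we use three standard tools: the elicitation method of Becker, DeGroot and Marschak (1964), scoring rules for quantiles (see Gneiting and Raftery, 2007), and welfare bounds derived from simple deviations (see Syrgkanis and Tardos, 2013).

\section{Model}

We use the model of JM, with the extension to $n\ge2$ bidders that they describe.

\paragraph{Valuations}
One object is for sale. Bidder $i$'s ex post value $v_i$ lies in a finite set $V=\{v^1,\dots,v^K\}$ with $0=v^1<\dots<v^K=1$. She observes a signal $\theta_i\in\Theta=\Delta V$. Conditional on all signals, $v_i=v^k$ with probability $\theta_i^k$. Values are therefore private, and her interim value is
\[
w_i=w(\theta_i)=\sum_k\theta_i^kv^k .
\]
Signals have a symmetric, continuous and strictly positive density $f$ on $\Theta^n$. We normalize Lebesgue measure on $\Theta$ to have mass one. An \emph{environment} is a pair $(V,f)$.

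\paragraph{Mechanisms}
A mechanism $M$ consists of measurable message spaces $B_i$, measurable winning probabilities $q_i(b)\ge0$ with $\sum_iq_i(b)\le1$, and measurable payments $p_i(b)\in\mathbb R$, where $b=(b_1,\dots,b_n)$. We impose no participation or budget constraint. As in JM, outcomes depend on messages and not on ex post values.

\paragraph{Rational and Misspecified Bidders}
Bidder $i$'s type is $t_i=(\theta_i,s_i)$. She is rational ($s_i=r$) with probability $\lambda\in(0,1)$ and a novice ($s_i=m$) with probability $\mu=1-\lambda$. The $s_i$ are independent of each other and of all signals and values. A strategy $\sigma_i$ maps types measurably to distributions over messages. A strategy profile induces a joint law $\PP$ of types, values and messages.

A rational bidder evaluates a message $b_i$ by
\[
U_i^r(b_i,\theta_i)=\E\big[w_i\,q_i(b_i,b_{-i})-p_i(b_i,b_{-i})\,\big|\,\theta_i\big].
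\]
A novice learns from past auctions the law of $b_{-i}$ conditional on $v_i$, and combines it with her signal:
\[
U_i^m(b_i,\theta_i)=\sum_k\theta_i^k\,\E\big[v^kq_i(b_i,b_{-i})-p_i(b_i,b_{-i})\,\big|\,v_i=v^k\big].
\]
Her belief about her rivals' messages is thus $\PP^m_{\theta_i}=\sum_k\theta_i^k\,\PP(\,\cdot\mid v_i=v^k)$. Note that she values a winning probability that does not depend on $b_{-i}$ correctly, at the rate $w_i$.

\paragraph{Equilibrium}
\begin{defn}
A strategy profile $\sigma$ is a \emph{Data-Driven Equilibrium} if the expectations above are well defined and finite, and each $\sigma_i(\theta_i,s_i)$ is concentrated on maximizers of $U_i^{s_i}(\cdot,\theta_i)$.
\end{defn}

We call this simply an equilibrium. Its welfare is $W=\E\sum_iw_iq_i(b)$, and first-best welfare is $W^*=\E\max_iw_i$. The \emph{best welfare guarantee} is
\[
R(n,\lambda)=\inf_{(V,f)}\ \sup_{(M,\sigma)}\ \frac{W}{W^*},
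\]
where the supremum is over all mechanisms and all their equilibria. The mechanism may depend on the environment. JM consider only pure strategies. This would not change $R$, since a direct mechanism can carry out the bidders' randomization for them. A uniform lottery shows that $R(n,\lambda)\ge1/n$.

\section{Common Shocks}\label{sec:shocks}

In a \emph{common-shock environment}, an unobserved state $\omega$ is drawn from a finite set with probabilities $\pi_\omega>0$. Given $\omega$, signals are i.i.d.\ with a continuous and strictly positive density $\varphi_\omega$. Given the state and all signals, $v_i$ still has law $\theta_i$. This is the familiar model of conditionally independent private values, and it satisfies our assumptions on $f$.

\subsection{Bidders with the Same Belief}

Let $\bar\theta_\omega$ be the mean of $\varphi_\omega$. The distribution of the state conditional on $v_i=v^k$ is
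\begin{equation}\label{eq:g}
g^k(\omega)=\frac{\pi_\omega\bar\theta^k_\omega}{\sum_{\omega'}\pi_{\omega'}\bar\theta^k_{\omega'}} .
\end{equation}
Conditional on the state, $b_{-i}$ is independent of $(t_i,v_i)$. So a message matters to bidder $i$ only through the vectors $Q$ and $P$ of her winning probabilities and expected payments in the different states. Type $t$ assigns it the payoff $u(t)\cdot Q-\beta(t)\cdot P$, where
\begin{align*}
\beta(\theta,r)&\propto\big(\pi_\omega\varphi_\omega(\theta)\big)_\omega, & u(\theta,r)&=w(\theta)\,\beta(\theta,r),\\
\beta(\theta,m)&=\sum_k\theta^kg^k, & u(\theta,m)&=\sum_k\theta^kv^kg^k .
\end{align*}
Here $\beta(t)$ is her belief about the state. The entries of $u(t)$ sum to $w(\theta)$ for both kinds of bidder, but a novice may spread this total over the states in a way that is unrelated to her belief.

Fix an equilibrium of any mechanism, and let $Q_i(t)=(Q_{i,\omega}(t))_\omega$ be the winning probabilities of type $t$ of bidder $i$.

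\begin{lem}\label{lem:cycle}
If types $t^1,\dots,t^L$ have the same belief $\beta$, and $t^{L+1}=t^1$, then
\[
\sum_{l=1}^Lu(t^l)\cdot\big(Q_i(t^l)-Q_i(t^{l+1})\big)\ge0 .
\]
\end{lem}

Proofs that are not in the text are in Appendix \ref{app}. Payments do not appear in this inequality, so no choice of transfers can relax it.

\subsection{A Binary Shock}

\begin{prop}\label{prop:two}
Suppose $\lambda\ge n^{-1/2}$, and let $\varepsilon=(\lambda/(\mu n))^{1/3}$. There is a common-shock environment with two states and four ex post values in which every equilibrium of every mechanism satisfies $W\le132\,\varepsilon\,W^*$.
\end{prop}

\paragraph{Intuition}
Measure values relative to that of a strong bidder, and ignore constants. The market is usually \emph{thin}, with about one strong bidder. With probability $\varepsilon$ it is \emph{crowded}, with $\varepsilon^{-2}$ of them. Almost all the surplus comes from the thin state. Yet a rational strong bidder infers from her own signal that the market is probably crowded, and there she can win with probability only $\varepsilon^2$. So this state gives the designer a stake of only $\varepsilon^2$ with which to screen her.

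The thin market also contains weak novices with value $\varepsilon$ who share her belief. They think that their value is realized in the thin state. A stake of $\varepsilon^2$ then supports a difference of at most $\varepsilon$ between the strong bidder's winning probability in that state and theirs. Their own winning probability is small because they are numerous.

The construction uses $\mu n\varepsilon^2$ such novices. If there were many more, the data would associate their most likely ex post value with the thin state, and their belief would change. The attainable share of the surplus is therefore about $\varepsilon+\lambda/(\mu n\varepsilon^2)$. Balancing the two terms gives the cube root.

\subsection{A Shock to the Scale of Values}

The next bound is informative for every number of bidders.

\begin{prop}\label{prop:many}
For all $n\ge2$, $\lambda\in(0,1)$ and $\varepsilon>0$, there is a common-shock environment in which every equilibrium of every mechanism satisfies
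\[
W\le\Big(\lambda+\frac{1-\lambda^n}{n}+\varepsilon\Big)W^* .
\]
\end{prop}

In particular, $R(2,\lambda)\le1-(1-\lambda)^2/2$, and $R(n,\lambda)\to1/n$ as $\lambda\to0$. When almost all bidders are novices, there are private value environments in which no mechanism does appreciably better than giving the object away at random. The numbers of states and of ex post values used in the proof grow as $\varepsilon\to0$.

\paragraph{Intuition}
The state determines the order of magnitude of values, and each of many magnitudes contributes equally to the surplus. Strong and weak novices of all magnitudes have the same belief. To separate the strong from the weak at one magnitude, the designer must raise the strong novice's average winning probability, relative to that of the strong novice one magnitude below. These increments sum to at most one. At most magnitudes, she therefore cannot separate them.

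\section{The Best Welfare Guarantee}\label{sec:main}

Throughout this section, let
\[
\kappa=\min\Big\{\lambda,\Big(\frac{\lambda}{\mu n}\Big)^{1/3}\Big\}.
\]

\begin{thm}\label{thm:main}
For all $n\ge2$ and $\lambda\in(0,1)$,
\[
\frac1{2112}\Big(\frac1n+\kappa\Big)\le R(n,\lambda)\le132\Big(\frac1n+\kappa\Big).
\]
\end{thm}

\begin{rem}[Three regimes]
The guarantee has order $1/n$ if $\lambda\le1/n$, order $\lambda$ if $1/n\le\lambda\le n^{-1/2}$, and order $(\lambda/(1+\mu n))^{1/3}$ if $\lambda\ge n^{-1/2}$. When most bidders are rational, what matters is thus the expected \emph{number} $\mu n$ of novices. We have not tried to optimize the constants.
\end{rem}

The lower bound comes from the following mechanism. Fix an integer $N\ge1$ and define the grid
\[
G=\{2^{-l/n}:l=0,\dots,nN-1\}.
\]
Bidder $i$ is assigned the subgrid $G_i=\{2^{-(i-1)/n-l}:l=0,\dots,N-1\}$. These subgrids are disjoint. Let
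\[
h_2=\lceil\lambda/\kappa^2\rceil,\qquad h_3=\lceil128\lambda/\kappa\rceil .
\]

\begin{defn}
In the mechanism $M_N$, bidder $i$ submits a report $a_i\in[0,1]$, three bids $b_i^1,b_i^2,b_i^3\in G\cup\{0\}$, and two forecasts $y_i,z_i\in G\cup\{0\}$, subject to
\[
b_i^3\le\min\{y_i,z_i\}.
\]
Let $\hat a_i$ be the largest element of $G_i\cup\{0\}$ that does not exceed $a_i$. Let $Y_i=\max_{j\ne i}\hat a_j$. Let $Z_i$ be the $h_2$-th highest of the bids $(b_j^2)_{j\ne i}$, with $Z_i=0$ if $h_2\ge n$. One of four parts is then executed, each with probability $1/4$.
\begin{enumerate}
\item[0.] Bidder $i$ wins with probability $(1+a_i)/(2n)$ and pays $a_i^2/(4n)$.
\item[1.] The bidder with the highest bid $b_i^1$ wins. Every bidder pays $\kappa b_i^1/2$.
\item[2.] The $h_2$ bidders with the highest bids $b_i^2$ are selected, and each wins with probability $1/h_2$. Every bidder pays $b_i^2/(4h_2)$.
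\item[3.] The $h_3$ bidders with the highest bids $b_i^3$ are selected. Each wins with probability $1/h_3$ and pays $b_i^3/(2h_3)$. In addition, every bidder receives the proceeds of her bets,
\begin{equation}\label{eq:bets}
\sum_{x\in G,\ x\le y_i}\frac{2x}{\kappa}\big(\kappa-\one\{Y_i\le x\}\big)\;+\sum_{x\in G,\ x\le z_i}8x\Big(\frac12-\one\{Z_i<x\}\Big).
\end{equation}
\end{enumerate}
Ties are broken by index. If there are fewer than $h_2$ or $h_3$ bidders, all are selected in the corresponding part.
\end{defn}

The bets reward $y_i$ for being the $\kappa$-quantile of the highest rival value, and $z_i$ for being the median of the cutoff bid in part 2. To bid high in part 3, a bidder must therefore bet that competition is strong in both senses.

\begin{thm}\label{thm:mech}
In every environment, $M_N$ has an equilibrium, possibly in mixed strategies, and every equilibrium satisfies
\[
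W\ge\frac{W^*}{8n}+\frac{\kappa}{2112}\big(W^*-2^{1-N}\big).
\]
\end{thm}

Parts 1, 2 and 3 serve three kinds of rational bidder. The first has a fair chance of having the highest value, and an all-pay auction works for her. The second rarely has the highest value but expects to be among the top $h_2$ in part 2. The third expects to be far down the ranking, like the strong bidder in Proposition \ref{prop:two}. She is glad to place the bets, and the bets exclude most of the novices who would otherwise crowd her out.

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:mech}}

\paragraph{Equilibrium Behavior}

\begin{lem}\label{lem:exist}
In every environment, $M_N$ has an equilibrium.
\end{lem}

Fix any equilibrium. Let $\hat w_i$ be $w_i$ rounded down to $G_i\cup\{0\}$. For a signal $\theta$ of bidder $j$, define
\[
X_j(\theta)=\big\{x\in G:\ \PP^m_\theta(Y_j\le x)\le2\kappa\ \text{ and }\ \PP^m_\theta(Z_j\ge x)\ge\tfrac14\big\}.
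\]
These are the levels at which a novice with signal $\theta$ considers both bets nearly fair or better.

\begin{lem}\label{lem:beh}
The following hold almost surely.
\begin{enumerate}
\item[(a)] Every bidder reports $a_i=w_i$.
\item[(b)] Every bidder has $w_i\ge\kappa b_i^1/2$ and $w_i\ge b_i^2/4$. Every rational bidder who is selected in part 3 has $w_i\ge b_i^3/2$.
\item[(c)] A rational bidder with $\hat w_i>0$, $\PP(Y_i\le\hat w_i\mid\theta_i)<\kappa$ and $\PP(Z_i<\hat w_i\mid\theta_i)<1/2$ chooses $y_i,z_i\ge\hat w_i$.
\item[(d)] If $j$ is a novice, $x\in G$ and $b_j^3\ge x>\hat w_j$, then $x\in X_j(\theta_j)$.
\end{enumerate}
\end{lem}

\paragraph{The Discipline of the Data}

The next lemma is the key step. It concerns the event that a novice accepts the bets at the level that the highest rival value actually takes. It bounds this event under the \emph{true} distribution, although the novice's belief is wrong.

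\begin{lem}\label{lem:cal}
For every bidder $j$,
\[
\E\big[Y_j\,\one\{Y_j\in X_j(\theta_j)\}\big]\le2^{12}\,\kappa\;\E Z_j .
\]
\end{lem}

\paragraph{Decomposing the Surplus}

Let $W_l$ be expected welfare conditional on part $l$, so that $W=(W_0+W_1+W_2+W_3)/4$. Clearly
\begin{equation}\label{eq:W0}
W_0\ge\frac1{2n}\sum_i\E w_i\ge\frac{W^*}{2n}.
\end{equation}
By Lemma \ref{lem:beh}(a), $Y_i=\max_{j\ne i}\hat w_j$. Let $D_i=\{\hat w_i>Y_i\}$ and $\eta_i=\PP(D_i\mid\theta_i)$. The events $D_i$ are disjoint. Positive rounded values are never tied, so $D_i=\{Y_i\le\hat w_i\}$ whenever $\hat w_i>0$. Split the signals of bidder $i$ with $\hat w_i>0$ into three sets:
\begin{align*}
S_i^1&=\{\eta_i\ge\kappa\},\\
S_i^2&=\{\eta_i<\kappa,\ \ \PP(Z_i<\hat w_i\mid\theta_i)\ge1/2\},\\
S_i^3&=\{\eta_i<\kappa,\ \ \PP(Z_i<\hat w_i\mid\theta_i)<1/2\}.
\end{align*}
Put $\hat W_l=\sum_i\E[\hat w_i\eta_i\one\{\theta_i\in S_i^l\}]$. Since $\hat w_i\ge w_i/2-2^{-N}$,
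\begin{equation}\label{eq:split}
\hat W_1+\hat W_2+\hat W_3=\E\max_i\hat w_i\ge\tfrac12\big(W^*-2^{1-N}\big).
\end{equation}

We bound each $\hat W_l$ by the same method. Given her forecasts, a bidder chooses each bid to maximize her payoff in the corresponding auction, bets excluded. Payments in the auctions are nonnegative. Hence a rational bidder's expected contribution to $W_l$ is at least the payoff she would get in auction $l$ from any other bid available to her. We use the bid $\hat w_i$ for $\theta_i\in S_i^l$. Each bidder is rational with probability $\lambda$, independently of her signal and of her rivals' messages.

\paragraph{The All-Pay Auction}

Let $\theta_i\in S_i^1$ and $\bar b_{-i}=\max_{j\ne i}b_j^1$. We have
\[
\hat w_i\one\{\bar b_{-i}<\hat w_i\}\ge(\hat w_i-\bar b_{-i})\one_{D_i},
\]
and the bid $\hat w_i$ costs $\kappa\hat w_i/2\le\eta_i\hat w_i/2$. So this bid yields at least $\hat w_i\eta_i/2-\E[\bar b_{-i}\one_{D_i}\mid\theta_i]$. By Lemma \ref{lem:beh}(b), the winner's value is at least $\kappa\max_jb_j^1/2$. Summing over $i$ and using that the $D_i$ are disjoint,
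\[
\frac{W_1}{\lambda}\ge\frac{\hat W_1}2-\E\max_jb_j^1\ge\frac{\hat W_1}2-\frac{2W_1}{\kappa}.
\]
Since $\kappa\le\lambda$, this gives
\begin{equation}\label{eq:W1}
\kappa\hat W_1\le6W_1 .
\end{equation}

\paragraph{The Auction with Many Prizes}

Let $\theta_i\in S_i^2$. The bid $\hat w_i$ is selected whenever $Z_i<\hat w_i$. It therefore yields at least
\[
\frac{\hat w_i}{2h_2}-\frac{\hat w_i}{4h_2}=\frac{\hat w_i}{4h_2}\ge\frac{\hat w_i\eta_i}{4h_2\kappa}.
\]
Hence $W_2\ge\lambda\hat W_2/(4h_2\kappa)$. Since $h_2\le2\lambda/\kappa^2$,
\begin{equation}\label{eq:W2}
\kappa\hat W_2\le8W_2 .
\end{equation}
Moreover, if $Z_j>0$, then $h_2$ bidders are selected and each of them bids at least $Z_j$. By Lemma \ref{lem:beh}(b), each has a value of at least $Z_j/4$. Thus, for every $j$,
\begin{equation}\label{eq:Z}
\E Z_j\le4W_2 .
\end{equation}

\paragraph{The Auction with Bets}

Let $\theta_i\in S_i^3$. By Lemma \ref{lem:beh}(c), the bid $\hat w_i$ is available to a rational bidder with this signal. Let $F_i$ be the event that at least $h_3$ rivals bid $\hat w_i$ or more in part 3. Outside $F_i$ the bid is selected and yields at least $\hat w_i/(2h_3)$. It never yields a loss. Therefore
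\begin{equation}\label{eq:dev3}
\frac{2h_3}{\lambda}W_3\ge\hat W_3-\sum_i\E\big[\hat w_i\one_{D_i\cap F_i}\big].
\end{equation}
Let $F_i^m$ be the event that at least $h_3/2$ novice rivals bid $\hat w_i$ or more in part 3. We split the last sum according to whether $F_i^m$ occurs.

On $F_i\setminus F_i^m$, all $h_3$ selected bidders bid at least $\hat w_i$. More than $h_3/2-1\ge h_3/3$ of them are rational, and these have values of at least $\hat w_i/2$ by Lemma \ref{lem:beh}(b). Welfare in part 3 is then at least $\hat w_i/6$. As the $D_i$ are disjoint,
\[
\sum_i\E\big[\hat w_i\one_{D_i\cap(F_i\setminus F_i^m)}\big]\le6W_3 .
\]

On $D_i$, every rival $j$ has $Y_j=\hat w_i>\hat w_j$. If $j$ is a novice who bids at least $\hat w_i$, Lemma \ref{lem:beh}(d) gives $Y_j\in X_j(\theta_j)$. Hence
\[
\sum_i\hat w_i\one_{D_i\cap F_i^m}\le\frac2{h_3}\sum_j\one\{s_j=m\}\,Y_j\,\one\{Y_j\in X_j(\theta_j)\}.
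\]
Now $s_j$ is independent of $(\theta_j,Y_j)$. By Lemma \ref{lem:cal} and \eqref{eq:Z}, the expectation of the right-hand side is at most
\[
\frac{2^{15}\mu n\kappa}{h_3}\,W_2\le\frac{256\,\mu n\kappa^2}{\lambda}\,W_2\le\frac{256}{\kappa}\,W_2 .
\]
The last step uses $\kappa^3\le\lambda/(\mu n)$. Substituting both bounds in \eqref{eq:dev3} and using $h_3\le129\lambda/\kappa$,
\begin{equation}\label{eq:W3}
\kappa\hat W_3\le264\,W_3+256\,W_2 .
\end{equation}

\paragraph{Combining the Bounds}

Adding \eqref{eq:W1}, \eqref{eq:W2} and \eqref{eq:W3} gives
\[
\kappa(\hat W_1+\hat W_2+\hat W_3)\le264\,(W_1+W_2+W_3).
\]
With \eqref{eq:W0}, \eqref{eq:split} and Lemma \ref{lem:exist}, this proves Theorem \ref{thm:mech}. Letting $N\to\infty$ in each environment gives the lower bound in Theorem \ref{thm:main}.

For the upper bound, if $\kappa=\lambda$, then Proposition \ref{prop:many} gives $R(n,\lambda)\le\kappa+1/n$. Otherwise $(\lambda/(\mu n))^{1/3}<\lambda$, so $\lambda>n^{-1/2}$, and Proposition \ref{prop:two} gives $R(n,\lambda)\le132\kappa$. \qed

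\section{Discussion and Extensions}\label{sec:disc}

\subsection{Coarser Data}

JM observe that a designer is unlikely to know exactly how novices use the data. Theorem \ref{thm:mech} allows for some ignorance of this kind. Suppose each novice draws a partition of $V$, independently of everything else, and conditions her rivals' messages only on the cell that contains her ex post value. The trivial partition describes a bidder who uses only the marginal distribution of messages.

The proofs of Lemmas \ref{lem:exist} and \ref{lem:beh} are unchanged. Lemma \ref{lem:cal} holds for each partition, with cells in place of values. So Theorem \ref{thm:mech} holds for the same mechanism, whatever the distribution of partitions.

\subsection{Perturbations of the Prior}

Propositions \ref{prop:two} and \ref{prop:many} rely on exact ties between beliefs. We do not claim that such ties are generic. With unlimited transfers, a designer may be able to exploit arbitrarily small differences in beliefs.

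With bounded transfers, the bounds are robust. Let $f$ be one of our priors, let $|f'/f-1|\le\delta\le1/2$, and consider mechanisms with $|p_i|\le\bar p$. For given strategies, each conditional distribution that enters a payoff changes by $O(\delta)$ in total variation. An equilibrium under $f'$ therefore consists of best responses under $f$ up to an error $O(\delta(1+\bar p))$, uniformly over types and mechanisms. Lemma \ref{lem:cycle} holds with this error for each type in the cycle, and the proofs of the propositions use nothing else about incentives. For each $\bar p$, both bounds thus hold, with any prescribed slack, on a neighborhood of $f$ in the uniform topology.

\subsection{Subsidies}

Participation in $M_N$ is voluntary in the bidders' own assessment, since the message consisting of zeros costs nothing. However, the bets \eqref{eq:bets} can have positive expected value, so the mechanism can run a deficit. Our upper bounds apply a fortiori if deficits are ruled out. We do not know whether the order $n^{-1/3}$ can be reached with voluntary participation and no subsidies.

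\appendix

\section{Omitted Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:cycle}}

Take an optimal message for each $t^l$, with associated vectors $Q^l$ and $P^l$. Type $t^l$ does not prefer the message of $t^{l+1}$, so
\[
u(t^l)\cdot(Q^l-Q^{l+1})\ge\beta\cdot(P^l-P^{l+1}).
\]
The right-hand sides sum to zero. Sum over $l$, and average over the messages that the types send in equilibrium. \qed

\subsection{Two Devices for Constructing Priors}\label{app:dev}

\paragraph{Clusters}
Fix a random vector $\xi$ with a continuous density whose support is compact and lies in the interior of $\Theta$. For a \emph{center} $H\in\Theta$ and a small $\gamma>0$, let
\[
H(\xi)=(1-\gamma)H+\gamma\xi .
\]
This signal has a continuous density $\zeta_H$ on $\Theta$, whose support we call the cluster of $H$. A novice's belief is linear in her signal. So if two centers give novices the same belief, then so do the corresponding signals for each $\xi$.

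\paragraph{Fillers}
Let $\bar\theta\in\Theta$, and let $\psi>0$ be a continuous function on $\Theta$ with
\begin{equation}\label{eq:fill}
\int\theta^k\psi(\theta)\,d\theta<\bar\theta^k\qquad\text{for all }k .
\end{equation}
Then $1-\int\psi>0$, and
\[
\theta^\circ=\frac{\bar\theta-\int\theta\psi}{1-\int\psi}
\]
is an interior point of $\Theta$. Add to $\psi$ a continuous bump of mass $1-\int\psi$ that is symmetric about $\theta^\circ$ and has arbitrarily small support. We call the bump the \emph{filler}. The result is a continuous and strictly positive density with mean $\bar\theta$.

This lets us prescribe the means $\bar\theta_\omega$, and hence by \eqref{eq:g} the novices' beliefs, before we place the clusters. We view each density as a mixture and speak of the component from which a signal is drawn.

\subsection{Proof of Proposition \ref{prop:two}}

The claim is trivial if $\varepsilon>1/20$. Assume $\varepsilon\le1/20$. The hypothesis on $\lambda$ implies $1/n\le\varepsilon^2$.

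\medskip\noindent\textbf{Step 1: Values and beliefs.}
Let $(v^1,v^2,v^3,v^4)=(0,\varepsilon^3,6\varepsilon^2,1)$, and let $e_1,\dots,e_4$ be the vertices of $\Theta$. The states are $T$ (thin) and $C$ (crowded), with $\pi_T=1/(1+\varepsilon)$ and $\pi_C=\varepsilon/(1+\varepsilon)$. Put
\[
\theta_A=(1-\tfrac1n)e_1+\tfrac1ne_4,\qquad\theta_B=(1-\varepsilon)e_2+\varepsilon e_3,
\]
and prescribe the means
\[
\bar\theta_T=\varepsilon^2\theta_A+(1-\varepsilon^2)\theta_B,\qquad\bar\theta_C=\tfrac12(\theta_A+\theta_B).
\]
By \eqref{eq:g},
\[
g^1(T)=g^4(T)=x_A:=\frac{2\varepsilon}{1+2\varepsilon},\qquad g^2(T)=g^3(T)=x_B:=\frac{1-\varepsilon^2}{1-\varepsilon^2+\varepsilon/2}>1-\varepsilon .
\]
A novice thus attaches to state $T$ the probability
\[
x(\theta)=(\theta^1+\theta^4)x_A+(\theta^2+\theta^3)x_B .
\]

We use one strong center and two weak ones:
\[
H=(1-\varepsilon^2)e_2+\varepsilon^2e_4,\quad L_r=(1-\varepsilon)e_1+\varepsilon e_3,\quad L_m=\varepsilon^2e_1+(1-\varepsilon-\varepsilon^2)e_2+\varepsilon e_3 .
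\]
They satisfy
\begin{equation}\label{eq:centers}
\varepsilon^2<w(H)<1.05\,\varepsilon^2,\qquad w(L_r),\,w(L_m)<7\varepsilon^3,\qquad2\varepsilon<x(L_r)<3\varepsilon,
\end{equation}
and $x(L_m)=x(H)$. Below we take $\gamma$ small enough that the strict inequalities we state for the centers hold throughout their clusters.

\medskip\noindent\textbf{Step 2: The densities.}
Let $y(\theta)$ be the point of $[2\varepsilon,3\varepsilon]$ closest to $x(\theta)+(1-\gamma)(x(L_r)-x(H))$. Then $y$ is continuous, and $y(H(\xi))=x(L_r(\xi))$ by \eqref{eq:centers}. Let
\[
\ell(\theta)=\frac{1-y(\theta)}{\varepsilon\,y(\theta)}\in\Big[\frac1{4\varepsilon^2},\frac1{2\varepsilon^2}\Big],
\]
and define
\[
\psi_T=\frac{\zeta_H}{2n}+\frac{\varepsilon^2}8\zeta_{L_r}+\frac18\zeta_{L_m}+\gamma,\qquad\psi_C=\ell\cdot\Big(\frac{\zeta_H}{2n}+\gamma\Big).
\]
We call the terms $\gamma$ and $\gamma\ell$ the background. Up to $O(\gamma)$, the vectors $\int\theta\psi_T$ and $\int\theta\psi_C$ are bounded, coordinate by coordinate, by
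\[
\Big(\frac{\varepsilon^2}4,\ \frac1{2n}+\frac18,\ \frac\varepsilon4,\ \frac{\varepsilon^2}{2n}\Big)\qquad\text{and}\qquad\Big(0,\ \frac14,\ 0,\ \frac1{4n}\Big).
\]
These are strictly below $\bar\theta_T$ and $\bar\theta_C$, respectively. So \eqref{eq:fill} holds for small $\gamma$, and we obtain $\varphi_T$ and $\varphi_C$ by adding fillers.

Both fillers have mass above $1/2$, so $\theta^\circ_\omega\le2\bar\theta_\omega$. We have $w(\theta_A)=1/n\le\varepsilon^2$ and $w(\theta_B)<7\varepsilon^3$. Hence the filler in state $T$ can be taken to have values below $16\varepsilon^3<\varepsilon^2$. The filler in state $C$ can be taken to have values below $2\varepsilon^2$ and first coordinate above $1/3$. For small $\gamma$, the cluster of $H$ therefore meets neither the fillers nor the other clusters.

On the cluster of $H$ we thus have $\varphi_C=\ell\varphi_T$, and a rational bidder attaches probability $1/(1+\varepsilon\ell)=y$ to state $T$. We conclude that, for each $\xi$ and each $s\in\{r,m\}$, the types
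\[
t=(H(\xi),s)\qquad\text{and}\qquad t'=(L_s(\xi),m)
\]
have the same belief.

\medskip\noindent\textbf{Step 3: Incentives.}
At the center $H$, a novice has $u_T\le\varepsilon^2x_A+\varepsilon^3<3\varepsilon^3$. A rational bidder in the cluster of $H$ has $u_T=wy<4\varepsilon^3$. At either weak center, a novice has $u_T\ge6\varepsilon^3x_B>5\varepsilon^3$. Since $u_T+u_C=w$ and $\varepsilon^2-4\varepsilon^3>7\varepsilon^3$, it follows from \eqref{eq:centers} that
\[
u_T(t')-u_T(t)\ge\varepsilon^3,\qquad0\le u_C(t)-u_C(t')\le2\varepsilon^2 .
\]
Fix any equilibrium of any mechanism. Lemma \ref{lem:cycle}, applied to $t$ and $t'$, gives
\[
\big(u_T(t')-u_T(t)\big)\big(Q_{i,T}(t)-Q_{i,T}(t')\big)\le\big(u_C(t)-u_C(t')\big)\big(Q_{i,C}(t)-Q_{i,C}(t')\big),
\]
and hence
\begin{equation}\label{eq:pair}
Q_{i,T}(t)\le Q_{i,T}(t')+\frac2\varepsilon\,Q_{i,C}(t).
\end{equation}

\medskip\noindent\textbf{Step 4: Feasibility and welfare.}
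For a center $L$, write $\bar Q_\omega(L,s)=\sum_i\E_\xi Q_{i,\omega}(L(\xi),s)$. There is only one object in each state, and $\varphi_C\ge\zeta_H/(8n\varepsilon^2)$. Therefore
\[
\frac{\mu\varepsilon^2}8\bar Q_T(L_r,m)\le1,\qquad\frac\mu8\bar Q_T(L_m,m)\le1,\qquad\lambda\bar Q_C(H,r)+\mu\bar Q_C(H,m)\le8n\varepsilon^2 .
\]
By \eqref{eq:pair}, the probability in state $T$ that the object goes to a bidder drawn from $\zeta_H$ is
\[
\frac{\lambda\bar Q_T(H,r)+\mu\bar Q_T(H,m)}{2n}\le\frac{4\lambda}{\mu n\varepsilon^2}+\frac4n+8\varepsilon=12\varepsilon+\frac4n .
\]

Take $\gamma$ so small that the probability that some bidder is drawn from the background is at most $\varepsilon^3$. Outside that event, all values are below $2\varepsilon^2$, and in state $T$ all bidders not drawn from $\zeta_H$ have values below $16\varepsilon^3$. Thus
\[
W\le\varepsilon^3+2\varepsilon^2\pi_C+16\varepsilon^3+2\varepsilon^2\Big(12\varepsilon+\frac4n\Big)\le44\,\varepsilon^3 .
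\]
On the other hand,
\[
W^*\ge\pi_T\,\varepsilon^2\Big(1-\big(1-\tfrac1{2n}\big)^n\Big)\ge\frac{1-e^{-1/2}}{1.05}\,\varepsilon^2>\frac{\varepsilon^2}3 .
\]
Hence $W\le132\,\varepsilon\,W^*$. \qed

\subsection{Proof of Proposition \ref{prop:many}}

Fix $\delta\in(0,1/4)$ and let $J=\lceil\delta^{-3}\rceil$. We then choose $\tau>0$ small given $\delta$, and finally $\gamma>0$ small given $\delta$ and $\tau$.

\medskip\noindent\textbf{Step 1: Values and beliefs.}
The states are $j=1,\dots,J$. Let $c_j=J^{j-J}$, and let $\pi_j=\bar\pi/c_j$, where $\bar\pi$ is a normalizing constant. The set $V$ consists of $0$ and, for each \emph{label} $l=0,\dots,J$, a low value in $(0,\gamma)$ and a high value in $(1-\gamma,1]$. All these values are distinct, and one of them equals $1$. Denote the corresponding vertices of $\Theta$ by $e_\emptyset$, $e_l^-$ and $e_l^+$.

In state $j$, give label $l$ the weight
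\[
\alpha_j(0)=\delta c_j/4,\qquad\alpha_j(j)=\delta/4,\qquad\alpha_j(l)=2\tau\quad(l\ne0,j).
\]
These weights sum to less than $\delta$. Let $\rho_0=4(1+\delta)\tau$ and $\rho_l=4\delta\tau c_l$ for $l\ge1$. Prescribe the means
\[
\bar\theta_j=\Big(1-\sum_l\alpha_j(l)\Big)e_\emptyset+\sum_l\alpha_j(l)\big((1-\rho_l)e_l^-+\rho_le_l^+\big).
\]
By \eqref{eq:g}, the two values with label $l$ induce the same distribution over states. We denote it by $g_l$, so that $g_l(j)\propto\pi_j\alpha_j(l)$. The distribution $g_0$ is uniform. For $l\ge1$, $g_l$ tends to the point mass on state $l$ as $\tau\to0$.

Let $\theta_*=(1-(J+1)\tau)e_\emptyset+\tau\sum_le_l^-$, and define the centers
\[
H_j=\theta_*+\tau c_j(e_0^+-e_0^-),\qquad L_j=\theta_*+\delta^2\tau c_j(e_j^+-e_j^-).
\]
All $2J$ centers give a novice the same belief. Uniformly in $\xi$,
\begin{equation}\label{eq:u}
u(H_j(\xi),m)=\tau c_j\,g_0+O(\gamma),\qquad u(L_j(\xi),m)=\delta^2\tau c_j\,g_j+O(\gamma).
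\end{equation}

\medskip\noindent\textbf{Step 2: The densities.}
Let $\psi_j=\delta\zeta_{H_j}+(1-2\delta)\zeta_{L_j}+\gamma$. To check \eqref{eq:fill}, we compare its limit as $\gamma\to0$, namely $\delta H_j+(1-2\delta)L_j$, with $\bar\theta_j$:
\begin{center}
\begin{tabular}{lll}
coordinate & $\delta H_j+(1-2\delta)L_j$ & $\bar\theta_j$\\\hline
$e_\emptyset$ & at most $1-\delta$ & more than $1-\delta$\\
$e_l^-$, any $l$ & at most $\tau$ & more than $\tau$\\
$e_0^+$ & $\delta\tau c_j$ & $(\delta+\delta^2)\tau c_j$\\
$e_j^+$ & $(1-2\delta)\delta^2\tau c_j$ & $\delta^2\tau c_j$\\
$e_l^+$, $l\ne0,j$ & $0$ & $2\tau\rho_l$
\end{tabular}
\end{center}
So \eqref{eq:fill} holds for small $\gamma$, and adding a filler gives $\varphi_j$.

In state $j$, call a bidder \emph{strong} if she is drawn from $\zeta_{H_j}$. This happens with probability $\delta$, and for small $\gamma$ her value lies between $(1-\delta)\tau c_j$ and $(1+\delta)\tau c_j$. By the last column of the table, a bidder's expected value in state $j$ is $(\delta+2\delta^2)\tau c_j+O(\tau^2)+O(\gamma)$. Strong draws account for $\delta\tau c_j+O(\gamma)$ of this. All other draws together therefore account for at most $3\delta^2\tau c_j$.

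\medskip\noindent\textbf{Step 3: Incentives.}
Fix any equilibrium of any mechanism, a bidder $i$ and a realization $\xi$. Abbreviate $Q_i(H_j(\xi),m)$ by $Q(H_j)$, and likewise for $L_j$. Let $A_j=g_0\cdot Q(H_j)\in[0,1]$.

For $j\ge2$, apply Lemma \ref{lem:cycle} to the cycle of novice types $H_j(\xi)$, $H_{j-1}(\xi)$, $L_j(\xi)$, and divide by $\tau c_j$. By \eqref{eq:u}, the three terms are, up to errors that total at most $1/J$ for small $\tau$ and $\gamma$,
\[
A_j-A_{j-1},\qquad\frac1J\,g_0\cdot\big(Q(H_{j-1})-Q(L_j)\big),\qquad\delta^2\big(Q_j(L_j)-Q_j(H_j)\big).
\]
Here the subscript on $Q$ denotes the state. The second term is at most $1/J$. Hence
\[
\delta^2\big(Q_j(H_j)-Q_j(L_j)\big)\le A_j-A_{j-1}+2/J .
\]
Summing over $j\ge2$, and bounding the difference for $j=1$ by one, we get
\begin{equation}\label{eq:tele}
\sum_jQ_j(H_j)\le\sum_jQ_j(L_j)+4/\delta^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: Feasibility and welfare.}
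A novice can win only if there is one. So in each state $j$,
\[
\mu(1-2\delta)\sum_i\E_\xi Q_{i,j}(L_j(\xi),m)\le1-\lambda^n .
\]
A rational strong bidder wins with probability at most $n\delta\lambda$ in each state. Now use \eqref{eq:tele} and $\delta^2J\ge1/\delta$. The probability that a strong bidder wins, averaged uniformly over the states, is at most
\[
\delta\Big(n\lambda+\frac{1-\lambda^n}{1-2\delta}+4n\delta\Big).
\]
Since $\pi_jc_j=\bar\pi$ for all $j$, Step 2 gives
\[
\frac W{J\bar\pi\tau}\le(1+\delta)\,\delta\Big(n\lambda+\frac{1-\lambda^n}{1-2\delta}+4n\delta\Big)+3n\delta^2,\qquad\frac{W^*}{J\bar\pi\tau}\ge(1-\delta)\big(1-(1-\delta)^n\big).
\]
As $\delta\to0$, the ratio of these bounds tends to $\lambda+(1-\lambda^n)/n$. \qed

\subsection{Proof of Lemma \ref{lem:exist}}

The argument is the usual one for games with absolutely continuous information (see Milgrom and Weber, 1985). The report $a_i$ affects bidder $i$'s payoff only in part 0, and $a_i=w_i$ is optimal there, as shown in the proof of Lemma \ref{lem:beh}. Fix these reports. The rest of a message lies in a finite set. Mixed strategies, identified up to null sets, then form a convex subset of an $L^\infty$ space that is compact and metrizable in the weak$^*$ topology.

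For either kind of bidder, the payoff of a given type from a given message is a finite sum of terms
\[
\int F(t_{-i})\prod_{j\ne i}\sigma_j(b_j\mid t_j)\,dt_{-i},
\]
with $F$ bounded and measurable. Approximating $F$ in $L^1$ by finite sums of products of functions of the individual $t_j$ shows that each term is weak$^*$ continuous in $\sigma_{-i}$. Payoffs are uniformly bounded. By dominated convergence, they are therefore continuous in $\sigma_{-i}$ as elements of $L^1(dt_i)$.

It follows that the best-response correspondence has a closed graph. Its values are nonempty and convex, so it has a fixed point by the Kakutani--Fan--Glicksberg theorem. Changing strategies on a null set of types affects no beliefs and makes every type best respond. \qed

\subsection{Proof of Lemma \ref{lem:beh}}

Bidder $i$'s payoff is the average of four terms. They depend on her own message only through $a_i$, $b_i^1$, $b_i^2$ and $(b_i^3,y_i,z_i)$, respectively, because $Y_i$ and $Z_i$ are functions of her rivals' messages. So she maximizes each term separately.

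(a) In part 0, both kinds of bidder have the payoff $w_i(1+a_i)/(2n)-a_i^2/(4n)$. Its unique maximizer is $a_i=w_i$.

(b) A zero bid yields a nonnegative payoff in each auction. For both kinds of bidder, the bid $b_i^1$ yields at most $w_i-\kappa b_i^1/2$, and the bid $b_i^2$ yields at most $(w_i-b_i^2/4)/h_2$. This proves the first claim. A rational bidder with $b_i^3>2w_i$ who is selected with positive probability would gain by bidding zero and keeping her forecasts. This proves the second.

For the remaining claims, let $\Gamma(x)$ be the highest payoff that the bidder expects from the auction in part 3, bets excluded, among bids of at most $x$. The function $\Gamma$ is nondecreasing and takes values between zero and her interim value. Her forecasts maximize $\Gamma$, evaluated at the smaller of the two forecasts, plus her expectation of \eqref{eq:bets}.

(c) Under the stated conditions, every term of \eqref{eq:bets} with $x\le\hat w_i$ has strictly positive expectation. Raising a forecast that is below $\hat w_i$ to $\hat w_i$ adds only such terms and does not lower $\Gamma$.

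(d) We first note that $w_j\le2x$. If $\hat w_j>0$, then $w_j<2\hat w_j<2x$. If $\hat w_j=0$, then $w_j<2^{1-N}<2x$.

Since $y_j,z_j\ge b_j^3\ge x$, lowering either forecast by one grid step costs at most $2x$ in terms of $\Gamma$, and it removes one bet. Optimality therefore requires
\[
\frac{2y_j}\kappa\big(\kappa-\PP^m_{\theta_j}(Y_j\le y_j)\big)\ge-2y_j,\qquad8z_j\Big(\frac12-\PP^m_{\theta_j}(Z_j<z_j)\Big)\ge-2z_j .
\]
Thus $\PP^m_{\theta_j}(Y_j\le y_j)\le2\kappa$ and $\PP^m_{\theta_j}(Z_j\ge z_j)\ge1/4$. Both inequalities remain true when $y_j$ and $z_j$ are replaced by $x$. \qed

\subsection{Proof of Lemma \ref{lem:cal}}

Write $\PP_k$ and $\E_k$ for probability and expectation conditional on $v_j=v^k$. Let
\[
X^k=\big\{x\in G:\ \PP_k(Y_j\le x)\le32\kappa\ \text{ and }\ \PP_k(Z_j\ge x)\ge\tfrac18\big\}.
\]
Suppose $x\in X_j(\theta)$, and recall that $\PP^m_\theta=\sum_k\theta^k\PP_k$. The indices $k$ with $\PP_k(Z_j\ge x)\ge1/8$ have $\theta$-probability at least $1/8$. By Markov's inequality, those with $\PP_k(Y_j\le x)>32\kappa$ have $\theta$-probability at most $1/16$. Hence, for all $x$ and $\theta$,
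\[
\one\{x\in X_j(\theta)\}\le16\sum_k\theta^k\,\one\{x\in X^k\}.
\]
Because values are private, $\PP(v_j=v^k\mid\theta_j,b_{-j})=\theta_j^k$. Since $Y_j$ is a function of $b_{-j}$, we obtain
\begin{align*}
\E\big[Y_j\one\{Y_j\in X_j(\theta_j)\}\big]&\le16\sum_k\E\big[\theta_j^k\,Y_j\one\{Y_j\in X^k\}\big]\\
&=16\sum_k\PP(v_j=v^k)\,\E_k\big[Y_j\one\{Y_j\in X^k\}\big].
\end{align*}
If $X^k$ is empty, the $k$-th term is zero. Otherwise let $x^k$ be its largest element. Then $\PP_k(Y_j\le x^k)\le32\kappa$, and $x^k\le8\,\E_kZ_j$ by Markov's inequality. So
\[
\E_k\big[Y_j\one\{Y_j\in X^k\}\big]\le256\,\kappa\,\E_kZ_j .
\]
Summing over $k$ gives the bound $2^{12}\kappa\,\E Z_j$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Becker, G., M. DeGroot, and J. Marschak (1964): ``Measuring Utility by a Single-Response Sequential Method,'' \emph{Behavioral Science}, 9, 226--232.
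\item Bergemann, D., and S. Morris (2005): ``Robust Mechanism Design,'' \emph{Econometrica}, 73, 1771--1813.
\item Chen, Y., A. Eden, and J. Wang (2021): ``Cursed yet Satisfied Agents,'' arXiv:2104.00835.
\item Chiesa, A., S. Micali, and Z. A. Zhu (2011): ``Knightian Auctions,'' arXiv:1112.1147.
\item Cr\'emer, J., and R. McLean (1988): ``Full Extraction of the Surplus in Bayesian and Dominant Strategy Auctions,'' \emph{Econometrica}, 56, 1247--1257.
\item Eden, A., M. Feldman, A. Fiat, and K. Goldner (2018): ``Interdependent Values without Single-Crossing,'' arXiv:1806.03865.
\item Eliaz, K., R. Spiegler, and Y. Weiss (2021): ``Cheating with Models,'' \emph{American Economic Review: Insights}, 3, 417--434.
\item Eyster, E., and M. Rabin (2005): ``Cursed Equilibrium,'' \emph{Econometrica}, 73, 1623--1672.
\item Gneiting, T., and A. Raftery (2007): ``Strictly Proper Scoring Rules, Prediction, and Estimation,'' \emph{Journal of the American Statistical Association}, 102, 359--378.
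\item Jehiel, P. (2005): ``Analogy-Based Expectation Equilibrium,'' \emph{Journal of Economic Theory}, 123, 81--104.
\item Jehiel, P., and K. Mierendorff (2021): ``Auction Design with Data-Driven Misspecifications,'' arXiv:2107.00640.
\item Jehiel, P., and K. Mierendorff (2024): ``Auction Design with Data-Driven Misspecifications: Inefficiency in Private Value Auctions with Correlation,'' \emph{Theoretical Economics}, 19, 1543--1579.
\item Jehiel, P., and B. Moldovanu (2001): ``Efficient Design with Interdependent Valuations,'' \emph{Econometrica}, 69, 1237--1259.
\item Milgrom, P., and R. Weber (1985): ``Distributional Strategies for Games with Incomplete Information,'' \emph{Mathematics of Operations Research}, 10, 619--632.
\item Miller, N., J. Pratt, R. Zeckhauser, and S. Johnson (2007): ``Mechanism Design with Multidimensional, Continuous Types and Interdependent Valuations,'' \emph{Journal of Economic Theory}, 136, 476--496.
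\item Neeman, Z. (2004): ``The Relevance of Private Information in Mechanism Design,'' \emph{Journal of Economic Theory}, 117, 55--77.
\item Rochet, J.-C. (1987): ``A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context,'' \emph{Journal of Mathematical Economics}, 16, 191--200.
\item Syrgkanis, V., and \'E. Tardos (2013): ``Composable and Efficient Mechanisms,'' \emph{Proceedings of the 45th ACM Symposium on Theory of Computing}, 211--220.
\end{list}

\end{document}
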